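# Optimal Menus and the Number of Kernel Mechanisms in Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, McIver, Palamidessi and Ding showed that the metric differentially private mechanisms on a finite set of secrets are generated by finitely many *kernel mechanisms*. They also showed that on three or more secrets no single mechanism is optimal for all Bayesian consumers. We ask how many mechanisms are needed so that every consumer, with an arbitrary prior and an arbitrary loss function, finds an exactly optimal one among them. This number equals the number of kernels.

We prove that it is $2^{\Theta(n^2)}$ for **every** metric on $n$ secrets, with absolute constants: for all sufficiently large $n$ it lies between $2^{n^2/1000}$ and $2^{2n^2}$. Thus no geometry and no privacy level admits a generating family of size $2^{o(n^2)}$. The constant $2$ in the upper bound is best possible. We also find the leading constant for counting queries, where it is $1$, and for the Hamming cube, where it is $1/2$. The best constant in the general lower bound is left open.

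## I. Introduction

A curator usually has to choose a privacy mechanism before knowing who will use its output. Ghosh et al. [2] showed that for a counting query this costs nothing as long as the consumers have monotone losses, since the Geometric mechanism is optimal for all of them. Brenner and Nissim [3] showed that many other queries have no such mechanism. Fernandes et al. [1] took up the question for arbitrary losses and for metric differential privacy [4], which includes the central and local models.

We recall their setting. Let $(\mathcal X,d)$ be a metric space with $n$ points, with the privacy parameter absorbed into $d$. A mechanism is a row-stochastic matrix $M$ with rows indexed by $\mathcal X$ and finitely many columns. The *privacy type* $\mathcal T_{\mathcal X,d}$ consists of the mechanisms with
$$M_{x,y}\le e^{d(x,x')}M_{x',y}\qquad\text{for all }x,x',y .$$
A *consumer* has a prior $\pi$, finitely many actions $a$, and a real loss function $\ell(a,x)$. Her expected loss is
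$$U_\ell(\pi,M)=\sum_y\min_a\sum_x\pi_xM_{x,y}\,\ell(a,x).$$

**Definition 1 (Optimal menu).** A subset of $\mathcal T_{\mathcal X,d}$ is an *optimal menu* if, for every consumer, one of its members minimises her expected loss over $\mathcal T_{\mathcal X,d}$.

A universally optimal mechanism is an optimal menu of size one. Two results of [1] therefore bound the size of the smallest menu. Its impossibility theorem says that at least two mechanisms are needed when $n\ge3$. Its characterisation theorem says that the kernel mechanisms suffice.

The computations in [1] give $1,2,11,187,15346$ kernels for counting queries on $2,\dots,6$ secrets, and $4$ and $29275$ for the Hamming cubes of dimensions $2$ and $3$. They leave open how these numbers grow, and whether some metrics have far fewer kernels than others.

### A. Contributions

Write $\kappa(\mathcal X,d)$ for the number of kernel mechanisms, and $\log$ for the logarithm to base $2$.

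1. We observe that the smallest optimal menu has exactly $\kappa(\mathcal X,d)$ members (Thm. 2).
2. Our main result is that, for $n$ above an absolute constant, every $n$-point metric satisfies
$$n^2/1000\ \le\ \log\kappa(\mathcal X,d)\ \le\ 2n^2$$
(Thm. 8). No assumption is made on the scale of the distances, on their ratios, or on genericity.
3. For counting queries $\log\kappa=(1+o(1))n^2$, and for the Hamming cube $\log\kappa=(1/2+o(1))n^2$, both uniformly in $\varepsilon>0$ (Thms. 11 and 12).
4. The maximum of $\log\kappa$ over $n$-point metrics is $(2+o(1))n^2$ (Thm. 13).

The same asymptotics hold for the number of extreme points of the polytope of private $n\times n$ matrices (Cor. 3).

### B. Related Work

Extremal mechanisms have been studied by Kifer and Lin [5], by Holohan et al. [6] and Nam et al. [7] in the local model, and by Kohli and Laskowski [8] for counts.

The closest enumeration comes from cooperative game theory. For the Discrete metric, the kernels are the non-trivial minimal balanced collections (§IV-B). Their asymptotic number was found by Bludov and Zuev [9] and, as reported there, independently by García-Segador et al. Those arguments use the linear symmetry given by complementing a set, and the non-singularity of random $0/1$ matrices. A general privacy type has neither that symmetry nor independent coordinates.

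For general metrics, the earlier work we know counts single columns rather than mechanisms. Gordon and Petrov [10] count the vertices of the Lipschitz polytope of a generic metric. Khan, Mim and Ostrovskii [12] use a minimum-weight matching to embed $\ell_1^{\lfloor n/2\rfloor}$ in the transportation cost space of any $n$-point metric. Their construction implies $\kappa\ge2^{\lfloor n/2\rfloor}/n$. We know of no earlier general bound that is superexponential in $n$.

We use their matching, together with the duality between fractional matchings and ball packings (see Eppstein [13]) and a subspace argument modelled on Odlyzko's [14]. The principle that a deep point lies in many simplices goes back to Bárány [15]. Here the depth itself has to be established, and general position cannot be assumed.

### C. Organisation of the Paper

In §II we describe kernels geometrically and relate them to menus. In §III we prove the bound for all metrics, and in §IV we compute leading constants for particular privacy types. The longer proofs are in the appendix.

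## II. Kernel mechanisms and Bayesian consumers

### A. Privacy types as cones

The possible columns of a private mechanism form the cone
$$\mathcal C=\{f\in\mathbb R_{\ge0}^{\mathcal X}: f(x)\le e^{d(x,y)}f(y)\text{ for all }x,y\}.$$
A mechanism is a decomposition of the all-ones vector $\mathbf 1$ into members of $\mathcal C$. The non-zero members of $\mathcal C$ are strictly positive, and $\mathbf 1$ is an interior point.

Choose one representative of each extreme ray of $\mathcal C$. We call these the *vertices* and write $V$ for their set.

A pair of secrets is *tight* for $f\neq0$ if one of its two constraints holds with equality. Then $f$ spans an extreme ray exactly when its tight pairs form a connected graph on $\mathcal X$ (compare [5]). Indeed, a connected graph determines $f$ up to scale, and otherwise one component can be scaled slightly up or down.

The same criterion describes the vertices of the polytope of $1$-Lipschitz functions modulo constants, so $f\mapsto\ln f$ identifies the two vertex sets. It is known that
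$$|V|\le\binom{2n-2}{n-1}\le4^{n-1}\tag{1}$$
for every metric [11], and that the first inequality is an equality for generic metrics [10].

**Definition 2 (Kernel).** A *kernel* is a linearly independent set $K\subseteq V$ such that $\mathbf 1=\sum_{f\in K}w_ff$ with all $w_f>0$.

The weights are unique, and the vectors $w_ff$ are the columns of a kernel mechanism in the sense of [1]. A kernel has at most $n$ elements, so
$$\kappa\le|V|^n.\tag{2}$$

**Lemma 1.** Suppose that $S\subseteq V$ and $\mathbf 1=\sum_{f\in S}w_ff$, with $w\ge0$ and $w_v>0$. Then $S$ contains a kernel that contains $v$.

*Proof.* The non-negative weightings of $S$ that represent $\mathbf 1$ form a polytope. Take an extreme point that maximises $w_v$. Its support is linearly independent and contains $v$. ∎

### B. Optimal menus

**Theorem 2.** The smallest optimal menu has exactly $\kappa(\mathcal X,d)$ members. The lower bound needs only consumers with the uniform prior and at most $n$ actions.

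*Proof.* Sufficiency is due to [1]. Splitting each column into multiples of vertices cannot increase the expected loss. The loss is then linear in the weights on $V$, so it is minimised at a kernel.

For necessity, fix a kernel $K$. For $f\in K$ define
$$\lambda_f(g)=\sum_{(x,y):\,f(x)=e^{d(x,y)}f(y)}\big(e^{d(x,y)}g(y)-g(x)\big).$$
On $\mathcal C$ this functional is non-negative and vanishes only on multiples of $f$. Take the uniform prior and the action set $K$, and let $\ell(f,x)$ be the coefficient of $g(x)$ in $\lambda_f$.

The expected loss is non-negative. It is zero exactly when every column is a multiple of a member of $K$, and linear independence then forces every member of $K$ to occur. So no mechanism is optimal for the consumers of two different kernels. ∎

A family that generates the type by convex sums and post-processing is an optimal menu. It too must therefore have at least $\kappa$ members.

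**Corollary 3.** The polytope of $d$-private $n\times n$ mechanisms has between $\kappa$ and $n^n\kappa$ extreme points.

*Proof.* A kernel mechanism padded with zero columns is extreme, since its non-zero columns lie on extreme rays and its weights are unique. Conversely, an extreme point is the unique minimiser of some linear objective, which we read as a consumer with $n$ actions. By Thm. 2 the minimum is attained by a kernel followed by one of at most $n^n$ deterministic remappings. ∎

## III. Counting kernels in an arbitrary privacy type

We shall show that a very sparse random subset of $V$ is likely to contain $\Omega(n)$ elements of some kernel. This is possible only if kernels are numerous.

There are two obstacles. Some vertices may be indispensable, so the random subset may fail to support any mechanism. Also, a kernel may have as few as two elements, so finding one is not enough.

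We use Steinitz's theorem twice. It says that a point interior to the convex hull of a set in $\mathbb R^D$ is interior to the convex hull of at most $2D$ of its elements.

### A. Faces defined by a matching

Given disjoint pairs $(x_i,y_i)$ for $1\le i\le m$, and $\sigma\in\{\pm1\}^m$, put
$$F_\sigma=\{f\in\mathcal C: f(x_i)=e^{\sigma_id(x_i,y_i)}f(y_i)\text{ for all }i\}.$$
These are faces of $\mathcal C$, and any two meet only in $0$. A non-zero face is generated by the vertices that it contains.

**Lemma 4.**

1. For any choice of pairs, a subspace of dimension $D\ge1$ meets at most $2^{D-1}$ of the sets $F_\sigma\setminus\{0\}$.
2. There are $\lfloor n/2\rfloor$ disjoint pairs for which every $F_\sigma$ contains a vertex.

*Proof.* (1) We induct on $m$, the case $m=0$ being clear. If only one value of $\sigma_m$ occurs among the sets that are met, discard the last pair.

Suppose that both values occur. No strictly positive vector lies in both hyperplanes $f(x_m)=e^{\pm d(x_m,y_m)}f(y_m)$, so the subspace is contained in neither. Its two sections have dimension $D-1$, and induction gives at most $2\cdot2^{D-2}$ sets.

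(2) We use [10, Thm. 3]. Given disjoint directed pairs $(x_i,y_i)$, it provides a $1$-Lipschitz $\varphi$ with $\varphi(x_i)-\varphi(y_i)=d(x_i,y_i)$ for all $i$, as long as
$$\sum_j d(x_{i_j},y_{i_j})\le\sum_j d(x_{i_j},y_{i_{j+1}})$$
for every cyclic sequence of distinct indices.

As in [12], take a minimum-weight matching with $\lfloor n/2\rfloor$ pairs. The condition holds however the pairs are directed, since the right side is the weight of another matching on the same points. Directing the pairs according to $\sigma$ gives $e^\varphi\in F_\sigma$. ∎

### B. The depth of the uniform column

We next need a smaller matching that leaves room to move the remaining secrets independently.

**Lemma 5 (Ball packing).** Let $1\le m\le n/3$. There are $\rho>0$, radii $r_x\in[0,\rho]$, and a set $Z$ of at most $3m$ secrets such that:

1. $r_x+r_y\le d(x,y)$ for all $x\ne y$;
2. $r_x=\rho$ for all $x\notin Z$;
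3. $Z$ contains $m$ disjoint pairs $(x_i,y_i)$ with $r_{x_i}+r_{y_i}=d(x_i,y_i)$.

From this packing we obtain the main geometric step.

**Lemma 6 (Depth).** Let $1\le m\le n/3$. There is a set $A$ of at most $6m$ vertices with the following property. Every non-zero linear functional $\lambda$ with $\lambda(\mathbf 1)\ge0$ is positive on some member of $A$, or is positive on at least $2^{m-1}$ vertices.

Both lemmas are proved in Appendix A. The idea is to split $\mathbf 1$ into two columns. One lies in a face of dimension at most $3m$. The other lies in $F_\sigma+F_{-\sigma}$ for every $\sigma$ at once.

The exceptional set cannot be dropped. Consider a star with edge lengths $d_j$, and normalise the vertices to equal $1$ at the centre. In any kernel, the vertices that rise along edge $j$ have total weight $1/(1+e^{d_j})$. If these numbers sum to less than $1$, then every kernel contains the vertex that falls along all the edges.

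### C. Kernels with many columns

**Lemma 7.** Let $n>125$. Let $S$ be a set of at most $2n$ vertices whose cone has $\mathbf 1$ in its interior, and let $A$ be a set of at most $0.24n$ vertices. Then some kernel contains more than $0.03n$ elements of $S\setminus A$.

*Proof.* Consider the subspaces $\operatorname{span}(\{\mathbf 1\}\cup A\cup T)$, where $T\subseteq S\setminus A$ and $|T|\le0.03n$. Each has dimension at most $0.27n+1$, and their number is at most
$$(2e/0.03)^{0.03n}\le2^{0.226n}.$$
Take the pairs of Lem. 4(2). By Lem. 4(1), these subspaces together meet at most $2^{0.496n}<2^{\lfloor n/2\rfloor}$ of the sets $F_\sigma\setminus\{0\}$. Hence some vertex $v$ lies in none of the subspaces.

For small $\eta>0$, the vector $\mathbf 1-\eta v$ is in the cone of $S$. By Lem. 1 there is a kernel $K$ with $v\in K\subseteq S\cup\{v\}$. Since $v$ has positive weight, it lies in the span of $\mathbf 1$ and $K\setminus\{v\}$. By the choice of $v$, the set $K\setminus(A\cup\{v\})$ has more than $0.03n$ elements. ∎

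### D. The general bound

**Theorem 8 (Number of kernels).** There is an absolute constant $n_0$ such that every metric space with $n\ge n_0$ points satisfies
$$2^{n^2/1000}\le\kappa(\mathcal X,d)\le2^{2n^2}.$$

*Proof.* The upper bound follows from (1) and (2).

For the lower bound, put $m=\lfloor n/25\rfloor$ and take $A$ from Lem. 6, so that $|A|\le0.24n$. Form $R\subseteq V$ by keeping each vertex independently with probability
$$q=4n^22^{-m},$$
which is less than $1$ for large $n$.

Open half-spaces through the origin of $\mathbb R^n$ have VC dimension $n$. By the Sauer–Shelah lemma and (1), they cut out at most $(|V|+1)^n\le4^{n^2}$ subsets of $V$. A given subset of size at least $2^{m-1}$ misses $R$ with probability at most $e^{-2n^2}$. So with probability at least $1/2$, the set $R$ meets every such half-space that contains at least $2^{m-1}$ vertices.

Suppose that this happens. By Lem. 6, no non-zero $\lambda$ has $\lambda(\mathbf 1)\ge0$ and $\lambda\le0$ on $R\cup A$. By separation, $\mathbf 1$ is interior to the cone of $R\cup A$. Steinitz's theorem, applied in the slice $\sum_xf(x)=n$, gives $S\subseteq R\cup A$ with $|S|\le2n$ and the same property. Since $S\setminus A\subseteq R$, Lem. 7 yields a kernel with more than $0.03n$ elements in $R$.

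A fixed kernel has that many elements in $R$ with probability at most $2^nq^{0.03n}$. Hence $\kappa\cdot2^nq^{0.03n}\ge1/2$, and
$$\log\kappa\ge0.03n\,(m-2\log n-2)-n-1=0.0012\,n^2-O(n\log n).$$
The implied constant is absolute. ∎

## IV. Examples of privacy types and their kernel counts

For sharp constants we need kernels with nearly $n$ columns. We obtain them from a vector version of balanced collections.

**Definition 3 (Balanced set).** Let $P\subset\mathbb R^D$ be finite. A non-empty set $T\subseteq P^N$ is *balanced* if there are weights $w_t>0$ such that $\sum_{t\in T}w_tt_j$ is the same vector for all $j=1,\dots,N$. Let $\mu(P,N)$ be the number of inclusion-minimal balanced sets with at least two elements.

**Lemma 9.** If $P$ has $p$ points and affinely spans $\mathbb R^D$, where $D\ge1$, then
$$\log\mu(P,N)\ge(1-o(1))\,DN^2\log p\qquad(N\to\infty).$$
The error term depends only on $p$, $D$ and $N$.

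**Lemma 10.**

1. Let $\mathcal X$ be partitioned into a non-empty set $X_0$ and blocks $X_1,\dots,X_N$ of size $D$. Let $P\subset\mathbb R^D$ be finite, with the all-ones vector interior to its convex hull. Suppose that for each $t\in P^N$, the function $f_t$ equal to $1$ on $X_0$ and to $t_j$ on $X_j$ spans an extreme ray of $\mathcal C$. Then $\kappa(\mathcal X,d)\ge\mu(P,N)$.
2. Attaching a pendant secret $x'$, with $d(x',\cdot)=r+d(x,\cdot)$ on $\mathcal X$ for some $x\in\mathcal X$ and $r>0$, does not decrease $\kappa$.

The proofs are in Appendix B.

### A. Privacy type of counting queries

**Theorem 11.** For $\mathcal X=\{0,\dots,n-1\}$ and $d(x,y)=\varepsilon|x-y|$, we have $\log\kappa=(1+o(1))n^2$, uniformly in $\varepsilon>0$.

*Proof.* The vertices are the functions $e^{\varepsilon\varphi}$, where $\varphi$ is a walk from $0$ with steps $\pm1$. There are $2^{n-1}$ of them, so (2) gives the upper bound.

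Fix an even $L$ and put $N=\lfloor(n-1)/L\rfloor$. By Lem. 10(2) it suffices to treat $\{0,\dots,NL\}$. Let $X_0$ consist of the multiples of $L$, and let the blocks be the gaps between them, so that $D=L-1$. Let $P$ consist of the vectors $(e^{\varepsilon\varphi(i)})_{0<i<L}$, for the $\binom L{L/2}$ walks with $\varphi(0)=\varphi(L)=0$.

To check the interior condition, suppose that $\lambda(t-\mathbf 1)\le0$ for all $t\in P$. The walks that vanish at all even times form a box around $\mathbf 1$ in the odd coordinates, so the odd coefficients of $\lambda$ vanish. For even $i$, there are walks with $\varphi(i)=2$ and with $\varphi(i)=-2$ that vanish at all other even times. So the even coefficients vanish too, and $\lambda=0$.

Lemmas 9 and 10 now give
$$\liminf_{n\to\infty}\ \inf_{\varepsilon>0}\frac{\log\kappa}{n^2}\ge\frac{L-1}{L^2}\log\binom L{L/2}.$$
The right side tends to $1$ as $L\to\infty$. ∎

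Thus one mechanism serves all monotone consumers of a count [2], whereas $2^{(1+o(1))n^2}$ are needed to serve all its consumers.

### B. Privacy type of the Discrete metric

When all distances equal $\varepsilon$, each vertex equals $e^\varepsilon$ on a non-empty proper subset and $1$ elsewhere. The kernels are therefore the minimal balanced collections of subsets of $\mathcal X$, other than $\{\mathcal X\}$. Writing $B_n$ for the number of minimal balanced collections on $n$ points, we have
$$\kappa=\mu(\{0,1\},n)=B_n-1 .$$
This explains the values $1,5,41,1291$ in [1]. The asymptotics of this case are known [9, Thm. 1]:
$$B_n=(1+o(1))\,2^{n^2-n+1}/n!\,.\tag{3}$$

### C. Privacy types of bipartite graphs and the Hamming cube

**Theorem 12.** Let $d$ be $\varepsilon$ times the path metric of a connected bipartite graph whose sides have sizes $a,a'\ge2$, where $\varepsilon>0$. Then
$$\kappa\ge(B_a-1)(B_{a'}-1)/4 .$$
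For the Hamming cube with $n=2^k$ points, $\log\kappa=n^2/2+O(n\log n)$, uniformly in $\varepsilon$.

*Proof.* Let the sides be $Y$ and $Y'$. Each $S\subseteq Y$ gives a vertex equal to $e^\varepsilon$ on $S$, to $e^{-\varepsilon}$ on $Y\setminus S$, and to $1$ on $Y'$.

Take a minimal balanced collection $\Phi\ne\{Y\}$ on $Y$. Its weights are unique once normalised to sum to $1$, and they cover each point to the same extent $\theta$. Complementing all the sets replaces $\theta$ by $1-\theta$, so at least half of these collections have $\theta\ge1/2$.

For such a $\Phi$, the weighted sum $g$ of its vertices equals $1$ on $Y'$, and equals a constant $\alpha\ge\cosh\varepsilon>1$ on $Y$. Choose $\Phi'$, $g'$ and $\alpha'$ in the same way with the sides exchanged. Then
$$(\alpha'-1)g+(\alpha-1)g'=(\alpha\alpha'-1)\mathbf 1,$$
so $\Phi\cup\Phi'$, viewed as a set of vertices, contains a kernel $K$.

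The vertices of $\Phi'$ are constant on $Y$. Hence $K\cap\Phi$ is empty or balanced, and so it is empty or all of $\Phi$. The same holds for $\Phi'$. Neither collection suffices alone, because $\alpha,\alpha'>1$. Thus $K=\Phi\cup\Phi'$. The members of $\Phi$ are exactly the members of $K$ that are non-constant on $Y$, so different pairs $(\Phi,\Phi')$ give different kernels.

For the cube, $a=a'=n/2$, and (3) gives the lower bound.

For the upper bound, write a vertex as $e^{\varepsilon\varphi}$ with $\varphi(0)=0$. Connectivity of the tight pairs makes $\varphi(x)$ an integer with the parity of the Hamming weight of $x$. So $\varphi$ changes by exactly $1$ along each edge. Galvin [16] proved that there are $(2e+o(1))2^{n/2}$ such functions. Now apply (2). ∎

### D. Privacy types with the most kernels

**Theorem 13.** The maximum of $\log\kappa$ over all $n$-point metrics is $(2+o(1))n^2$.

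*Proof.* Thm. 8 gives the upper bound. For the lower bound, fix a generic metric on $D+1$ points, which has $\binom{2D}D$ vertices [10]. Glue $N=\lfloor(n-1)/D\rfloor$ copies at a common point $o$, measuring distances between copies through $o$.

Let $X_0=\{o\}$. Let $P$ be the set of vertices of one copy, normalised to $1$ at $o$ and restricted to the other $D$ points. Its convex hull is a slice of the cone of that copy, so it has $\mathbf 1$ in its interior. Each $f_t$ is in $\mathcal C$ and has a connected graph of tight pairs.

Add pendant secrets to reach $n$ points. Lemmas 9 and 10 give
$$\log\kappa\ge(1-o(1))\,\frac{n^2}{D}\log\binom{2D}D .$$
Now let $D\to\infty$. ∎

## V. Conclusion

Serving every Bayesian consumer exactly takes $2^{\Theta(n^2)}$ mechanisms in every metric privacy type on $n$ secrets. Equivalently, in the worst case a consumer must send the curator $\Theta(n^2)$ bits to name a mechanism that is optimal for her. This fixes the order of the exponent to which the impossibility theorem of [1] can be strengthened, and shows that its characterisation is never small.

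We have not determined $\liminf_n n^{-2}\min_d\log\kappa$. Our results place it between $1/1000$ and $1/2$. They also make no claim about approximately optimal menus, or about menus for restricted classes of losses.

## Appendix

### A. Results supporting §III

**Proof of Lemma 5.** Put $k=3m-1$. Consider the linear program, with a variable $u_e$ for each pair $e$ of secrets,
$$\min\sum_ed(e)u_e\quad\text{subject to}\quad s_x+\sum_{e\ni x}u_e=1\ \ (x\in\mathcal X),\qquad\sum_xs_x=n-k,\qquad u,s\ge0 .$$
Its feasible points are the fractional matchings of size $k/2$, so it is feasible and bounded. Its dual is
$$\max\ \sum_xr_x-(n-k)\rho\quad\text{subject to}\quad r_x+r_y\le d(x,y)\ \ (x\neq y),\qquad r_x\le\rho .$$
Take a basic optimal $(u,s)$ and put $Z=\{x:s_x<1\}$. Among the optimal dual solutions, take one that minimises $\sum_x\max(0,-r_x)$. Say that $x$ and $y$ *touch* if $r_x+r_y=d(x,y)$.

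*The pairs.* By complementary slackness, $r_x=\rho$ outside $Z$, and every pair in the support of $u$ touches. These pairs lie in $Z$. The fractional matching number of a graph is at most $3/2$ times its matching number. So the support of $u$ contains at least $\lceil k/3\rceil=m$ disjoint pairs. The existence of a touching pair also gives $\rho>0$.

*The radii are non-negative.* Suppose that $r_z<0$. If $z$ touched two secrets $y$ and $y'$, then
$$r_y+r_{y'}=d(z,y)+d(z,y')-2r_z>d(y,y'),$$
which is infeasible. If $z$ touched no secret, raising $r_z$ would improve the objective. So $z$ touches exactly one secret $y$, and $r_y>0$. Raise $r_z$ and lower $r_y$ by the same small amount. This preserves optimality and reduces the negative part, a contradiction.

*The size of $Z$.* Call $x$ *fractional* if $0<s_x<1$. The constraint columns in the support of $(u,s)$ are independent. After deleting the row $\sum_x s_x=n-k$, they have nullity at most one. They then split into blocks, one for each component of the graph formed by the support of $u$.

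A component with $c$ secrets, of which $j\ge1$ are fractional, has $c$ rows and at least $c-1+j$ columns. Its nullity is therefore at least $j-1$.

Its nullity also cannot be zero. In that case the component would be a tree with one fractional secret. Solving the equations from the leaves towards that secret would give integer values throughout, including for its variable $s_x$.

It follows that there are at most two fractional secrets in all. Since $\sum_{x\in Z}(1-s_x)=k$, we get $|Z|\le k+1=3m$. ∎

**Proof of Lemma 6.** Take the radii, the set $Z$ and the pairs from Lem. 5. The box
$$Q=\prod_x[e^{-r_x},e^{r_x}]$$
lies in $\mathcal C$, because $r_x+r_y\le d(x,y)$.

*Step 1: splitting $\mathbf 1$.* Put $\beta=1-e^{-\rho}$, and for $z\in Z$ put
$$b(z)=1-e^{-\rho}\cosh r_z .$$
Clearly $b(z)\le\beta$. Writing $r=r_z\le\rho$, we also have
$$b(z)-\beta e^{-r}=1-e^{-r}-e^{-\rho}\sinh r\ \ge\ 1-e^{-r}-e^{-r}\sinh r=\tfrac12(1-e^{-r})^2\ge0 .$$
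Hence $0<b(z)\le e^{r_{z'}}b(z')\le e^{d(z,z')}b(z')$ for distinct $z,z'\in Z$. So the formula
$$b(x)=\max_{z\in Z}b(z)e^{-d(z,x)}$$
extends $b$ to a member of $\mathcal C$, in which every $x\notin Z$ is tight with a secret of $Z$.

For $x\notin Z$ and $z\in Z$ we have $d(z,x)\ge\rho$. Therefore
$$0<b(x)\le\beta e^{-\rho}<1-e^{-2\rho}.$$
Now put $h=e^\rho(\mathbf 1-b)$. Then
$$h(z)=\cosh r_z\quad(z\in Z),\qquad e^{-\rho}<h(x)<e^\rho\quad(x\notin Z).\tag{4}$$
Thus $h\in Q$. It is at the midpoint of each coordinate interval indexed by $Z$, and strictly inside each of the others.

*Step 2: the exceptional vertices.* Write $b$ as a strictly positive combination of a linearly independent set $A_1$ of vertices. Every constraint that is an equality for $b$ is an equality for each member of $A_1$. So the vectors in the span of $A_1$ are determined by their values on $Z$. In particular, the restrictions of the members of $A_1$ to $Z$ are independent.

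Let $\Lambda$ be the space of functionals that depend only on the coordinates in $Z$ and vanish on $A_1\cup\{\mathbf 1\}$. Then $\dim\Lambda\le|Z|-|A_1|$.

Since $\mathbf 1$ is interior to $\mathcal C$, each non-zero $\lambda\in\Lambda$ is positive on some vertex. So the vertices, viewed as elements of the dual of $\Lambda$, have $0$ in the interior of their convex hull. By Steinitz's theorem there is a set $A_2$ of at most $2\dim\Lambda$ vertices such that each non-zero $\lambda\in\Lambda$ is positive on one of them.

Put $A=A_1\cup A_2$. Then $|A|\le2|Z|\le6m$.

*Step 3: many positive vertices.* Suppose that $\lambda\ne0$, that $\lambda(\mathbf 1)\ge0$, and that $\lambda\le0$ on $A$. Then $\lambda(b)\le0$, and so $\lambda(h)\ge0$.

We claim that some $h'\in Q$ agrees with $h$ on $Z$ and has $\lambda(h')>0$. If $\lambda(h)>0$, take $h'=h$. Otherwise $\lambda(\mathbf 1)=\lambda(b)=0$, and so $\lambda$ vanishes on $A_1$. Since $\lambda\le0$ on $A_2$, it does not belong to $\Lambda$. It must therefore depend on a coordinate outside $Z$. By (4) we can move that coordinate slightly in either direction, which proves the claim.

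For $\sigma\in\{\pm1\}^m$, obtain $h_\sigma$ from $h'$ by setting
$$h_\sigma(x_i)=e^{\sigma_ir_{x_i}},\qquad h_\sigma(y_i)=e^{-\sigma_ir_{y_i}}\qquad(1\le i\le m).$$
Then $h_\sigma\in Q\cap F_\sigma$, and $h_\sigma+h_{-\sigma}=2h'$ by (4). Hence $\lambda(h_\sigma)>0$ for at least half of all $\sigma$. For each such $\sigma$, the face $F_\sigma$ contains a vertex on which $\lambda$ is positive. These vertices are distinct. ∎

### B. Results supporting §IV

**Proof of Lemma 9.** Fix $\delta\in(0,1)$. Draw $k=cN$ independent uniform tuples $t^1,\dots,t^k$ from $P^N$, where the integer $c=c(p,D)$ is chosen in Step 1.

*Step 1: the sample contains a balanced set.* Pass to the quotient of $(\mathbb R^D)^N$ by the subspace of constant tuples. A set of tuples contains a balanced set exactly when $0$ is in the convex hull of its image.

A non-zero functional on the quotient has the form $Y=\sum_j\lambda_j(t_j)$ with $\sum_j\lambda_j=0$. For uniform $t$, it is a sum of independent centred variables $Y_j$. It has positive variance, because $P$ affinely spans $\mathbb R^D$.

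Each $Y_j$ satisfies $\mathbb EY_j^4\le p\,(\mathbb EY_j^2)^2$, so $\mathbb EY^4\le(p+3)(\mathbb EY^2)^2$. The Cauchy–Schwarz and Hölder inequalities then give
$$\Pr(Y<0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{4(p+3)} .$$

We use the net theorem of [17]. For a class of VC dimension $h$, it says that $O((h/\gamma)\log(2/\gamma))$ independent samples meet all members of measure at least $\gamma$, with probability at least $3/4$. For open half-spaces through $0$ in the quotient, $h\le DN$.

So for a suitable $c$, with probability at least $3/4$ the sample meets every such half-space. It then contains a minimal balanced set.

*Step 2: small balanced sets are unlikely.* Fix $I\subseteq\{1,\dots,k\}$ of size $s$, where $1\le s\le(1-\delta)DN$. Reveal the blocks $j=1,\dots,N$ in turn, and put
$$W_j=\Big\{(w,u)\in\mathbb R^I\times\mathbb R^D:\ \sum_{y\in I}w_yt^y_i=u\ \text{ for all }i\le j\Big\}.$$
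Then $\dim W_0=s+D$, and $W_j$ is the null space of
$$\Gamma_j:W_{j-1}\to\mathbb R^D,\qquad(w,u)\mapsto\sum_yw_yt^y_j-u .$$
Call $W_j$ *alive* if it contains a point with all $w_y>0$. If the tuples indexed by $I$ are distinct and form a balanced set, then every $W_j$ is alive.

Condition on the first $j-1$ blocks, and suppose that $W_{j-1}$ is alive. We need two estimates.

(a) *$\Pr(\Gamma_j=0)\le\min\big(1/2,\sqrt{p/s}\big)$.*

Fix $(w,u)\in W_{j-1}$ with $w>0$. Given all but one of the $t_j^y$, at most one value of the last makes $\Gamma_j(w,u)=0$. This gives the bound $1/p\le 1/2$.

For the other bound, fix two points of $P$. Condition on the set of $y$ for which $t_j^y$ is one of these two, and on all the other values. The size $J$ of this set is binomial with parameters $s$ and $2/p$. By [18], a sum of $J$ non-zero reals with independent uniform signs takes any given value with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Finally,
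$$\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le\sqrt{p/s}.$$

(b) *If $\dim W_{j-1}\ge(g+1)D$ for a positive integer $g$, then $\Pr(\Gamma_j\text{ is not onto})\le D(1-1/p)^g$.*

The projection of $W_{j-1}$ to $\mathbb R^I$ has dimension at least $gD$. So there are $gD$ points $(w^i,u^i)\in W_{j-1}$ and indices $y_i$ such that the matrix $(w^i_{y_{i'}})$ is the identity.

Condition on $t_j^y$ for all the other $y$. Each $\Gamma_j(w^i,u^i)$ is now $t_j^{y_i}$ plus a constant. These vectors are independent, and each avoids any given proper subspace with probability at least $1/p$. Split them into $D$ groups of $g$. While the span of the earlier groups is proper, the next group fails to enlarge it with probability at most $(1-1/p)^g$. This proves (b).

Choose $\eta\in(0,1)$ with $2^{c+1}\eta^{\delta/2}\le1/2$. Choose $g$ with $D(1-1/p)^g\le\eta$, and put $s_0=p/\eta^2$.

Suppose first that $s\ge s_0$. Call block $j$ *bad* if $W_{j-1}$ is alive and one of the following holds:

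- $\dim W_{j-1}\ge(g+1)D$ and $\Gamma_j$ is not onto;
- $\dim W_{j-1}<(g+1)D$ and $\Gamma_j=0$.

By (a) and (b), each block is bad with conditional probability at most $\eta$.

Suppose that $W_N$ is alive. A block that is not bad lowers the dimension by $D$ in the first range, and by at least one in the second. So at most $(s+D)/D+(g+1)D$ blocks are not bad. For large $N$, at least $\delta N/2$ blocks are therefore bad, which has probability at most $2^N\eta^{\delta N/2}$. Summing over the at most $2^{cN}$ choices of $I$ gives at most $2^{-N}$.

Suppose now that $s<s_0$. If $W_N$ is alive, then $\Gamma_j=0$ for all but at most $s+D$ blocks. By (a), this has probability at most $N^{s+D}2^{-(N-s-D)}$. There are only polynomially many such $I$, so their total contribution also tends to zero.

*Step 3: counting.* For large $N$, with probability at least $1/2$ the sample contains a minimal balanced set with more than $(1-\delta)DN$ elements. A given set of $s$ tuples lies in the sample with probability at most $(k/p^N)^s$. Hence
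$$\mu(P,N)\ge\tfrac12\,(p^N/k)^{(1-\delta)DN}.$$
Every constant depended only on $p$, $D$ and $\delta$, and $\delta$ was arbitrary. ∎

**Proof of Lemma 10.** (1) Identify each tuple $t$ with the vertex $f_t$, and let $\Delta\subseteq P^N$ be the set of constant tuples. Let $T$ be minimal balanced with $|T|\ge2$, so that $T\cap\Delta=\emptyset$. Normalise its weights to sum to $1$, and let $u$ be the common value of its block averages.

By the interior condition, the all-ones vector of $\mathbb R^D$ equals $\eta u+(1-\eta)u'$ for some $\eta\in(0,1)$ and $u'\in\operatorname{conv}P$. So $\mathbf 1$ is a convex combination of the $f_t$ for $t\in T\cup\Delta$, with positive weights on $T$. Lem. 1 gives a kernel $K\subseteq T\cup\Delta$ that meets $T$.

The members of $\Delta$ contribute equally to all blocks, so $K\cap T$ is balanced. By minimality, $K\setminus\Delta=T$. Hence different sets $T$ give different kernels.

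(2) Each vertex $f$ on $\mathcal X$ extends to two vertices, with $f(x')=e^{r}f(x)$ and $f(x')=e^{-r}f(x)$. Mixing them in the ratio $1:e^r$ gives the extension with $f(x')=f(x)$.

So for each kernel $K$ on $\mathcal X$, the extensions of its members contain a kernel $K'$ of the larger space. Restricting the weighting of $K'$ to $\mathcal X$ gives a representation of $\mathbf 1$ by members of $K$. By linear independence it uses all of them. Thus $K'$ determines $K$. ∎
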